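# Sampling Is Near-optimal for Moderately Accurate Gauss–Newton Pre-conditioners: Worst-case Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable second-order optimizers such as Sophia estimate curvature by sampling. About $b/\epsilon^2$ backward passes give the $b\times b$ diagonal blocks of the Gauss–Newton matrix to relative error $\epsilon$, where $b=1$ is the diagonal. An optimizer holds the whole computational graph, so nothing forces it to sample, and query lower bounds do not apply to it. We prove that, under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm is polynomially faster than sampling in the worst case. The result holds for sparse constant-depth linear networks of size $s$ when $\epsilon\le1/64$ and $b/\epsilon^2=\Theta(s^\nu)$ for a fixed $0<\nu\le1/2$, even if 1% of the blocks may be arbitrarily wrong. For the diagonal, this covers polynomially small errors down to $s^{-1/4}$. The main step is unconditional: logarithmically many calls to any such estimator recover a square Jacobian of dimension $\Theta(b/\epsilon^2)$ exactly.

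## 1 Introduction

A second-order optimizer pays off only if its curvature information is cheap. Sophia (Liu et al., 2023) keeps the cost low in two ways. It uses only the diagonal of the Hessian, and it replaces that diagonal by a noisy sample, drawn by Hutchinson's estimator or the Gauss–Newton–Bartlett (GNB) estimator. Averaging and clipping then control the noise. Liu et al. attribute some of their empirical comparisons to this noise, and they leave the relative quality of the two estimators open.

A more basic question is whether these compromises are necessary. Sampling converges slowly: ten times less error takes a hundred times more backward passes, and blocks of size $b$ take $b$ times more. It also ignores the fact that every weight of the network is in memory. A better algorithm might propagate variances through the graph, or use algebraic identities that no sampling scheme can see. Back-propagation itself is a precedent, since it beats finite differences by a factor of the dimension. Known optimality results do not exclude such an algorithm, because they restrict the form of the estimator or its access to the network (Section 4).

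This paper gives a tight answer for unrestricted algorithms. Consider networks of size $s$, and let $\epsilon\le1/64$ and $b/\epsilon^2=\Theta(s^\nu)$ with $0<\nu\le1/2$. Sampling estimates the $b\times b$ Gauss–Newton blocks to relative error $\epsilon$ in time
$$O\!\left(s\cdot b/\epsilon^2\right),$$
provided the blocks take no more space than the network. **Under SETH, no algorithm improves this worst-case run-time by a factor $s^{\delta}$, for any $\delta>0$** (Theorem 3.3). The hard networks are sparse and linear, and their depth is a constant that depends on $\delta$ and $\nu$. Thus, in this range, both the $\epsilon^{-2}$ cost of GNB and the factor-$b$ saving from using only the diagonal are properties of the problem.

The difficulty lies in the moderate accuracy. Reductions from hard combinatorial problems typically hide the answer in the low-order digits of a number, which an estimator may get wrong. We show that an estimator can be made to recover those digits. One call reveals enough about the entries of a Jacobian to take a step toward it. We subtract the current approximation inside the network and call the estimator on the remainder. After $O(\log s)$ rounds the Jacobian is known exactly (Theorem 3.1). This step needs no complexity assumption.

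The same approach gives three further results.

- Under SETH, the $\epsilon^{-2}$ cost of estimating leverage scores by random projection is optimal for sparse matrices, even those with a fast linear solver (Corollary 3.4).
- Under SETH, matching Hutchinson's guarantee for indefinite Hessians takes essentially $s/\epsilon$ time, for polynomially small $\epsilon\ge s^{-1/2}$ (Theorem 3.5). This does not match the upper bound $s/\epsilon^2$.
- Under nondeterministic SETH, with at most $\sqrt s$ parameters, deterministic approximation of the diagonal within any factor costs essentially one pass per parameter (Theorem 3.7).

## 2 Method

Section 2.1 defines the problem and explains the idea on a single vector. Section 2.2 gives the reduction from exact Jacobians to estimation. Section 2.3 describes the networks on which the estimator is called.

### 2.1 Motivations

**Linear networks.** A linear network is a directed acyclic graph with integer weights on its wires and with designated input and output nodes. Each non-input node computes the weighted sum of its predecessors. The inputs are the trainable parameters $\theta\in\mathbb R^d$, and the output is $J\theta$, where $J$ is the Jacobian.

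The *size* $s$ is the number of nodes plus the number of wires. The network is *$K$-bounded* if its depth is at most $K$ and its weights have absolute value at most $s^K$. Algorithms receive the full description of the network and run on a word RAM with $O(\log s)$-bit words. Constants may depend on $K$. A forward or backward pass takes $O(s)$ time.

**Estimators.** For the loss $L(\theta)=\frac12\|J\theta\|_2^2$, the Hessian and the Gauss–Newton matrix both equal $H=J^\top J$. Split the parameters into consecutive groups of size $b$, and let $H_1,\dots,H_{d/b}$ be the corresponding diagonal blocks. We only consider inputs with $b\mid d$ and $db\le s$.

A *$(b,\epsilon)$-estimator* is a randomized algorithm that returns symmetric matrices $\hat H_\ell$ with the following guarantee. On every input, the expected fraction of blocks that violate
$$(1-\epsilon)H_\ell\preceq\hat H_\ell\preceq(1+\epsilon)H_\ell \tag{1}$$
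is at most $0.01$. This is a weak requirement. For $b=1$, it holds whenever every entry has relative root-mean-square error at most $\epsilon/10$.

**The cost of sampling.** Back-propagating a standard Gaussian vector $\xi$ gives $g=J^\top\xi$, and $\mathbb E[gg^\top]=H$. The diagonal $g\odot g$ is the GNB estimator for the squared loss. Random signs can replace the Gaussian entries.

The empirical covariance of $O(b/\epsilon^2)$ independent, centered, isotropic vectors in $\mathbb R^b$ with bounded sub-Gaussian norm is within $\epsilon$ of the identity in operator norm, with probability $0.99$ (Vershynin, 2018, Theorem 4.6.1). Apply this to each block after whitening on its range. Averaging the blocks of $gg^\top$ is then a $(b,\epsilon)$-estimator with run-time $O(sb/\epsilon^2)$.

Our results also apply to a binary cross-entropy loss on each output. At $\theta=0$ its Hessian is $J^\top J/4$, and resampling the labels as in GNB produces exactly random signs.

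**A toy example.** Let $y\in\mathbb R^r$ be an unknown unit vector. Then
$$\|y+e_i\|_2^2-\|y-e_i\|_2^2=4y_i .$$
If we know these squared norms to relative error $\epsilon$, we know each $y_i$ to within $\epsilon$, and hence $y$ to within $\epsilon\sqrt r$. For $\epsilon=1/(2\sqrt r)$, subtracting the estimate leaves a residual of norm at most $1/2$. The guarantee is *relative*, so we can rescale the residual and repeat. Accuracy of order $1/\sqrt r$ therefore suffices to learn $r$ numbers to any precision.

Gauss–Newton diagonal entries are squared column norms of a Jacobian. One call to an estimator can thus run this step on all columns of an $r\times r$ Jacobian at once. If that Jacobian costs $r$ passes to compute, then accuracy $\epsilon$ must cost about $r\approx\epsilon^{-2}$ passes.

### 2.2 From estimates to exact Jacobians

We are given a $K$-bounded network of size $s$ with Jacobian $M\in\mathbb Z^{r\times r}$, where $r\ge4$ is a power of $4$ and $r^2\le s$. By induction on depth, all entries of $M$ have absolute value at most $\Gamma=s^{K(K+1)}$.

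We maintain an integer matrix $C$ that approximates $QM$, where $Q=2^{12}r$. The residual $R=QM-C$ is never written down, but it has a network of size $O(s)$.

**Random rotations.** The estimator may fail on 1% of its outputs, and those could carry all of the residual. We prevent this by rotating the residual on both sides. Let $W\in\{\pm1\}^{r\times r}$ be the Walsh–Hadamard matrix, so that $W^\top W=rI$.

**Sign updates.** A failed estimate may be arbitrarily large, so we use only signs. Below, $\operatorname{sign}(0)=1$, "round" means rounding to a nearest integer, and $\operatorname{clip}(\cdot,a)$ projects onto $[-a,a]$. All three act entry-wise.

> **Algorithm 1** (exact Jacobian from an estimator)
>
> Set $C=0$. Repeat steps 1–4 for $T=\lceil1022\ln(Q\Gamma)\rceil$ rounds, with $R=QM-C$.
>
> 1. Draw independent uniform $u,v\in\{\pm1\}^r$. Compute $\sigma=|u^\top Rv|$ by one forward pass.
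> 2. Draw independent diagonal matrices $D_1,D_2$ of uniform signs. Set $U=D_1W$ and $V=D_2W$. Build a network for $Y=U^\top RV$.
> 3. Call the estimator, with fresh randomness, on a probe network for $Y$ (Section 2.3). This gives a score matrix $X$. Set $S=\operatorname{sign}(X)$.
> 4. Set $C\leftarrow\operatorname{clip}\big(\operatorname{round}\big(C+\tfrac{\sigma}{16r^2}USV^\top\big),\,Q\Gamma\big)$.
>
> Return $\operatorname{round}(C/Q)$.

### 2.3 Probe networks

Each probe contains a single copy of the network for $Y$. A new parameter wired into input $j$ of that network has Jacobian column $Ye_j$. A new parameter wired into output $i$ has column $e_i$.

**Option 1: the diagonal ($b=1$).** Let $\rho=\sqrt r\,\sigma$, which is an integer. For every $i,j\in[r]$, create two parameters with columns $Ye_j+\rho e_i$ and $Ye_j-\rho e_i$. Their diagonal entries are
$$h^\pm_{ij}=\|Ye_j\|_2^2+\rho^2\pm2\rho Y_{ij}. \tag{2}$$
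The score is the difference of the estimates, $X_{ij}=\hat h^+_{ij}-\hat h^-_{ij}$.

**Option 2: blocks ($b\ge2$).** Let $w$ be the largest power of two with $w\le\min\{r,b/2\}$. Partition $[r]\times[r]$ into $w\times w$ tiles $\mathcal I\times\mathcal J$. For each tile, create one group of $b$ parameters. Its columns are $e_i$ for $i\in\mathcal I$, then $Ye_j$ for $j\in\mathcal J$, and then $b-2w$ zero columns. The Hessian block of this group contains $Y_{\mathcal I\mathcal J}$ as an off-diagonal submatrix. The score $X_{\mathcal I\mathcal J}$ is the same submatrix of the estimated block.

**Option 3: indefinite Hessians.** For a network with square Jacobian $A$, consider instead the loss $\frac12\theta^\top A\theta$, whose Hessian is $H=(A+A^\top)/2$. A *Frobenius $\epsilon$-estimator* returns $\hat h$ with
$$\mathbb E\|\hat h-\operatorname{diag}(H)\|_2^2\le\epsilon^2\|H\|_F^2 .$$
The average of $\lceil2/\epsilon^2\rceil$ Hutchinson samples has this guarantee.

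The probe has $r^2$ inputs and $r^2$ outputs. Input $(i',j')$ feeds input $j'$ of the network for $Y$, and output $(i,j)$ copies its output $i$. Thus $A_{(i,j),(i',j')}=Y_{ij'}$, and the diagonal of $H$ lists the entries of $Y$. The score is $X_{ij}=\hat h_{(i,j)}$.

## 3 Theoretical Analysis

This section states the guarantee of Algorithm 1 and the lower bounds that follow from it. All proofs are in Appendix B. The first result is unconditional.

**Theorem 3.1.** *For every $K$ there is a $K'$ such that the following holds. Let $M\in\mathbb Z^{r\times r}$ be the Jacobian of a $K$-bounded network of size $s\ge r^2$, where $r\ge4$ is a power of $4$. Suppose that Algorithm 1 uses either*

*(a) a $(b,\epsilon)$-estimator, where $b^2\le16s$, $\epsilon\le1/64$ and $r\le2^{-14}\,b/\epsilon^2$; or*

*(b) a Frobenius $\epsilon$-estimator, where $r\le1/(8\epsilon)$.*

*Then it returns $M$ with probability at least $63/64$. It makes $O(\log s)$ calls, each on a $K'$-bounded network of size $16s$, and uses $O(s\log^2s)$ additional time.*

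Forward-mode and reverse-mode differentiation both compute $M$ in $r$ passes. By Theorem 3.1, an estimator that beat sampling by a polynomial factor would also beat these two methods. The following standard hypothesis (Impagliazzo and Paturi, 2001), taken in its randomized form, rules this out.

**Assumption 3.2 (SETH).** For every $\gamma>0$ there is a $k$ such that no bounded-error randomized algorithm decides satisfiability of $n$-variable $k$-CNF formulas in time $O(2^{(1-\gamma)n})$.

**Theorem 3.3.** *Suppose Assumption 3.2 holds. Fix rational $\mu,\alpha\ge0$ with $0<\nu:=\mu+2\alpha\le1/2$. On networks of size $s$, let*
$$b=\lfloor s^\mu\rfloor,\qquad \epsilon=\min\{s^{-\alpha},1/64\}.$$
*For every $\delta>0$ there is a $K$ such that no $(b,\epsilon)$-estimator for $K$-bounded networks runs in time $O(s^{1+\nu-\delta})$.*

Sampling takes time $O(sb/\epsilon^2)=O(s^{1+\nu})$, so the exponent is tight. With $\mu=0$, the theorem shows that averaged GNB has the optimal exponent for every $\epsilon=s^{-\alpha}$ with $0<\alpha\le1/4$. With $\alpha=0$, it shows that blocks of polynomial size $b\le\sqrt s$ cost essentially $b$ passes even at constant accuracy. The competing estimator may be biased and adaptive, and it may use fast matrix multiplication.

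The result also applies in numerical linear algebra. For a matrix $A$ of full column rank, the leverage score of its row $a_i^\top$ is $a_i^\top(A^\top A)^{-1}a_i$.

**Corollary 3.4.** *Suppose Assumption 3.2 holds. For every $\delta>0$ there is a $K$ such that no algorithm does the following in time $s^{1+o(1)}\epsilon^{-2+\delta}$. Given $\epsilon\in(0,1)$ and a matrix $A$ with $s$ nonzero rational entries of at most $K\log s$ bits each, it approximates all leverage scores to relative error $\epsilon$ with probability $0.99$. This remains true when $A$ consists of an invertible triangular matrix $P$ stacked on $\tau I$, with $\tau^2I\preceq P^\top P$.*

For these matrices, $P^\top P$ approximates $A^\top A$ within a factor of $2$. Random projection (Spielman and Srivastava, 2011) therefore needs only $\tilde O(s/\epsilon^2)$ arithmetic operations. For graph incidence matrices, the exponent of $1/\epsilon$ can be lowered to $1.5$ (Chu et al., 2018). Under SETH, no such improvement extends to all sparse matrices.

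For indefinite Hessians, we show that Hutchinson's $\epsilon^{-2}$ can be improved at most quadratically.

**Theorem 3.5.** *Suppose Assumption 3.2 holds. For every rational $0<\alpha\le1/2$ and every $\delta>0$, there is a $K$ such that no Frobenius $s^{-\alpha}$-estimator for $K$-bounded networks runs in time $O(s^{1+\alpha-\delta})$.*

Our last result concerns the need for randomness. It uses a hypothesis of Carmosino et al. (2016).

**Assumption 3.6 (nondeterministic SETH).** For every $\gamma>0$ there is a $k$ such that unsatisfiability of $n$-variable $k$-CNF formulas cannot be certified in nondeterministic time $O(2^{(1-\gamma)n})$.

**Theorem 3.7.** *Suppose Assumption 3.6 holds. For every rational $0<\nu\le1/2$ and every $\delta>0$, there is a $K$ with the following property. On $K$-bounded networks with $d\le s^\nu$ parameters, no deterministic algorithm approximates all diagonal entries of $J^\top J$ within any finite multiplicative factor in time $O(s^{1+\nu-\delta})$.*

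The exact diagonal takes $O(sd)$ time, so this exponent is also tight. By contrast, $O(\log d)$ random samples approximate all entries within a factor of $2$ with high probability.

## 4 Related work

**Curvature estimators.** Becker and Le Cun (1988) proposed a deterministic approximation of the Hessian diagonal, with no accuracy guarantee. Randomized estimators go back to Hutchinson (1989). Chapelle and Erhan (2011) estimated the Gauss–Newton diagonal by back-propagating noise, and Liu et al. (2023) used resampled labels in language model pre-training.

The closest earlier work is Martens et al. (2012). They proved that curvature propagation has the smallest diagonal variance among estimators $(A\xi)(B\xi)^\top$ with $AB^\top=H$ and Gaussian $\xi$. They also proved a superlinear lower bound on bounded-depth arithmetic circuits for the exact diagonal. Theorem 3.3 is conditional, but it covers approximation by arbitrary algorithms and has the optimal exponent. Bolte et al. (2022) related the cost of many exact directional derivatives to matrix multiplication.

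**Query and sketching lower bounds.** Lower bounds for traces and diagonals are known when the matrix is accessible only through products with vectors (Wimmer et al., 2014; Meyer et al., 2021; Amsel et al., 2024). The $\epsilon^{-2}$ dependence of Euclidean sketches is also optimal (Larsen and Nelson, 2017; Alon and Klartag, 2017). Our toy example borrows from those encoding arguments the idea of reading a vector from its distances to basis vectors. All of these bounds limit the information available, and they do not constrain an algorithm that reads the whole network.

**Fine-grained complexity.** Lincoln et al. (2018) proved conditional lower bounds for cycles in sparse graphs, including $m^{3/2-o(1)}$ for shortest cycle under a Max-3-SAT hypothesis. Musco et al. (2018) and Dwaraknath et al. (2023) reduced triangle detection to the estimation of spectral sums and effective resistances, leaving polynomial gaps in the dependence on $\epsilon$. We know of no earlier run-time lower bound for unrestricted curvature estimators that matches the sampling rate.

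**Techniques.** Iterative refinement is classical, and Bafna and Vyas (2021) used it to prove hardness of approximating linear systems. The randomized Hadamard rotation is due to Ailon and Chazelle (2009). The guess-and-verify proof of Theorem 3.7 follows the pattern of Williams (2016) and Künnemann (2018).

The exact hardness from which we start (Lemma B.5) rests on the convexity argument of Behrend (1946). That argument also underlies constructions of Ruzsa and Szemerédi (1978), Hesse (2003), and Vrana and Christandl (2017). Tierno and Yang (2026) use a related energy coordinate in a reduction from hyperclique detection. We use this step as a tool and prove it for completeness. Our main contribution is the passage from exact hardness to a tight trade-off between accuracy and time.

## 5 Conclusion

We showed that a moderately accurate curvature estimator can be turned into an exact differentiation algorithm with logarithmic overhead. Under SETH, it follows that sampling has the optimal worst-case exponent for diagonal and block-diagonal Gauss–Newton pre-conditioners, when $\epsilon\le1/64$ and $b/\epsilon^2$ is a positive power of $s$ no larger than $\sqrt s$. In this range, a polynomially faster estimator must rely on special properties of the networks it is applied to.

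## A Limitations**Worst-case networks.** The hard networks are sparse, and their outputs arise from heavy cancellation. We prove nothing about Transformers at trained weights, or about how accurate a pre-conditioner must be for training to benefit.

**Range of the bounds.** The lower bounds exclude polynomial speed-ups only. The restriction $b/\epsilon^2=O(\sqrt s)$ arises because the matrix $C$ must fit inside the network. We do not determine the trade-off beyond this range.

**Indefinite Hessians.** Theorem 3.5 leaves a gap between $s/\epsilon$ and $s/\epsilon^2$.

## B Theoretical Analyses: Details of Section 3

The proof has two parts. Appendix B.1 shows that the signs $S$ correlate with the residual, so that each round of Algorithm 1 contracts it. Appendix B.2 encodes satisfiability in an exact Jacobian and derives the lower bounds.

### B.1 Analysis of Algorithm 1

Assume the hypotheses of Theorem 3.1. In Lemmas B.1–B.4 we fix one round and condition on $C$. Write $F=\|R\|_F$, and let $\operatorname{avg}$ denote the average over $(i,j)\in[r]^2$. The matrices $U/\sqrt r$ and $V/\sqrt r$ are orthogonal, so
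$$\|Y\|_F=rF,\qquad \operatorname{avg}Y_{ij}^2=F^2. \tag{3}$$

**Lemma B.1.** *We have $\mathbb E\sigma^2=F^2$, $\mathbb E\sigma\ge F/2$, and $\mathbb E|Y_{ij}|\ge F/2$ for all $i,j$. Moreover, $\sigma$ is independent of $(U,V)$.*

*Proof.* Independence holds by construction, and the first identity follows by expanding the square. Khinchin's inequality states that $\mathbb E|u^\top x|\ge\|x\|_2/\sqrt2$ for a uniform sign vector $u$ and any real vector $x$ (Szarek, 1976). Applying it twice, with Jensen's inequality in between, gives
$$\mathbb E\sigma\ge\frac{\mathbb E\|Rv\|_2}{\sqrt2}\ge\frac1{\sqrt2}\Big(\sum_i\big(\mathbb E|(Rv)_i|\big)^2\Big)^{1/2}\ge\frac F2 .$$
Column $i$ of $U$ and column $j$ of $V$ are independent uniform sign vectors. Hence $|Y_{ij}|$ has the same distribution as $\sigma$. ∎

**Lemma B.2.** *Each probe can be built in $O(s)$ time as a $K'$-bounded network of size exactly $16s$, where $K'$ depends only on $K$. In Options 1 and 2, its number $d$ of parameters satisfies $db\le16s$.*

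*Proof.* The network for $Y$ adds three layers of $r$ nodes to the given network. It also adds $r^2$ wires for each of $V$, $-C$ and $U^\top$, and $r$ wires of weight $Q$. Its size is at most $s+3r^2+4r\le5s$.

Option 1 has $d=2r^2$ and adds $6r^2$ nodes and wires. Option 3 adds $4r^2$. Option 2 has $d=(r/w)^2b$, and there are two cases.

- If $w<r$, then $b<4w$. Hence $d\le4r^2$ and $db\le16r^2$.
- If $w=r$, then $d=b\le4\sqrt s$ and $db=b^2$.

In both cases $db\le16s$, and the option adds at most $2d\le8s$ nodes and wires. We pad each probe to size $16s$ with isolated internal nodes.

The depth is at most $K+5$. Clipping keeps $|C_{ij}|\le Q\Gamma$, so $\rho\le2r^{5/2}Q\Gamma$. All weights are therefore integers bounded by a power of $s$ that depends only on $K$. ∎

**Lemma B.3.** *For each of the three options, $\mathbb E\big[\sigma\operatorname{avg}(S_{ij}Y_{ij})\big]\ge F^2/16$.*

*Proof.* **Option 1.** Call $(i,j)$ *bad* if $\hat h^+_{ij}$ or $\hat h^-_{ij}$ violates (1), and let $\chi_{ij}$ be the indicator of this event. There are $2r^2$ parameters, so
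$$\mathbb E[\operatorname{avg}\chi_{ij}\mid\sigma,U,V]\le0.02 .$$

Put $a_j=\|Ye_j\|_2^2+\rho^2$. If $(i,j)$ is not bad, then (2) gives
$$|X_{ij}-4\rho Y_{ij}|\le\epsilon(h_{ij}^++h_{ij}^-)=2\epsilon a_j .$$
If in addition $S_{ij}Y_{ij}<0$, then $X_{ij}Y_{ij}\le0$, and so $2\rho|Y_{ij}|\le\epsilon a_j$. In every case, therefore,
$$\rho S_{ij}Y_{ij}\ge\rho|Y_{ij}|-2\rho|Y_{ij}|\chi_{ij}-\epsilon a_j. \tag{4}$$

By (3), $\operatorname{avg}a_j=r(F^2+\sigma^2)$. By (3) and Cauchy–Schwarz,
$$\mathbb E[\operatorname{avg}(|Y_{ij}|\chi_{ij})\mid\sigma]\le\sqrt{0.02}\,F .$$
Divide (4) by $\sqrt r$, average over $(i,j)$, and use Lemma B.1:
$$\mathbb E\big[\sigma\operatorname{avg}(S_{ij}Y_{ij})\mid\sigma\big]\ge\Big(\frac12-2\sqrt{0.02}\Big)\sigma F-\epsilon\sqrt r\,(F^2+\sigma^2).$$
The first coefficient is at least $1/5$, and $\epsilon\sqrt r\le1/64$. Taking the expectation over $\sigma$ gives at least $F^2/10-F^2/32\ge F^2/16$.

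**Option 2.** We first check that $\epsilon\sqrt{r/w}\le1/64$. If $w=r$, this is the assumption on $\epsilon$. Otherwise $w>b/4$, and $\epsilon^2r/w\le4\epsilon^2r/b\le2^{-12}$.

Consider a tile $\mathcal I\times\mathcal J$ whose block satisfies (1). Then $\hat H_\ell-H_\ell$ vanishes on the kernel of $H_\ell$, and
$$\hat H_\ell-H_\ell=H_\ell^{1/2}EH_\ell^{1/2}\quad\text{for some }E\text{ with }\|E\|_2\le\epsilon .$$
Let $\Pi_1$ select the parameters with columns $e_i$, and let $\Pi_2$ select those with columns $Ye_j$. Then $\|H_\ell^{1/2}\Pi_1\|_2=1$ and $\|H_\ell^{1/2}\Pi_2\|_F^2=\sum_{j\in\mathcal J}\|Ye_j\|_2^2$. Therefore
$$\|X_{\mathcal I\mathcal J}-Y_{\mathcal I\mathcal J}\|_F^2=\|\Pi_1^\top(\hat H_\ell-H_\ell)\Pi_2\|_F^2\le\epsilon^2\sum_{j\in\mathcal J}\|Ye_j\|_2^2 .$$

Let $\chi_{ij}$ now indicate that the block of the tile containing $(i,j)$ violates (1). Each column index belongs to $r/w$ tiles. Summing over the tiles and using (3) and Cauchy–Schwarz,
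$$\operatorname{avg}\big(|X_{ij}-Y_{ij}|(1-\chi_{ij})\big)\le\epsilon\sqrt{r/w}\,F\le F/64 .$$
Since $\mathbb E\operatorname{avg}\chi_{ij}\le0.01$, we also have $\mathbb E\operatorname{avg}(|Y_{ij}|\chi_{ij})\le F/10$.

Whenever $S_{ij}Y_{ij}<0$, we have $|Y_{ij}|\le|X_{ij}-Y_{ij}|$. Hence
$$S_{ij}Y_{ij}\ge|Y_{ij}|-2|X_{ij}-Y_{ij}|(1-\chi_{ij})-2|Y_{ij}|\chi_{ij}. \tag{5}$$
It follows that $\mathbb E\operatorname{avg}(S_{ij}Y_{ij})\ge(\frac12-\frac1{32}-\frac15)F\ge F/4$. This probe does not use $\sigma$, so $(S,Y)$ is independent of $\sigma$. Multiplying by $\mathbb E\sigma\ge F/2$ proves the claim.

**Option 3.** Here $\|H\|_F\le\|A\|_F=r\|Y\|_F=r^2F$. The guarantee of the estimator gives
$$\mathbb E\operatorname{avg}(X_{ij}-Y_{ij})^2\le\epsilon^2r^2F^2\le F^2/64 .$$
Inequality (5) with $\chi=0$ yields $\mathbb E\operatorname{avg}(S_{ij}Y_{ij})\ge F/2-F/4=F/4$. We conclude as in Option 2. ∎

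**Lemma B.4 (Descent Lemma).** *The residual $R_+$ after the round satisfies*
$$\mathbb E\|R_+\|_F^2\le\tfrac{510}{511}F^2+128r^2 .$$

*Proof.* Before rounding and clipping, the new residual is $R'=R-\frac{\sigma}{16r^2}USV^\top$. Since $U^\top R'V=Y-\frac\sigma{16}S$,
$$\|R'\|_F^2=\frac1{r^2}\Big\|Y-\frac{\sigma}{16}S\Big\|_F^2=F^2-\frac\sigma8\operatorname{avg}(S_{ij}Y_{ij})+\frac{\sigma^2}{256}.$$
Lemmas B.1 and B.3 give $\mathbb E\|R'\|_F^2\le\frac{255}{256}F^2$.

Rounding moves the iterate by at most $r/2$ in Frobenius norm. Clipping cannot increase the error, because all entries of $QM$ lie in $[-Q\Gamma,Q\Gamma]$. Thus $\|R_+\|_F\le\|R'\|_F+r/2$. The claim follows from $(x+y)^2\le\frac{512}{511}x^2+512y^2$. ∎

*Proof of Theorem 3.1.* Initially $\|R\|_F^2\le r^2Q^2\Gamma^2$, and $(510/511)^T\le(Q\Gamma)^{-2}$. Iterating Lemma B.4, the final residual satisfies
$$\mathbb E\|R\|_F^2\le r^2+511\cdot128\,r^2\le2^{16}r^2 .$$
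By Markov's inequality, $\|R\|_F<2^{11}r=Q/2$ with probability at least $63/64$. In that event every entry of $C/Q$ is at distance less than $1/2$ from the corresponding integer entry of $M$, so the output is $M$.

Lemma B.2 describes the calls. Apart from its call, a round takes $O(s)$ time, plus $O(r^2\log r)$ to compute $USV^\top$ by fast Walsh–Hadamard transforms. There are $T=O(\log s)$ rounds. ∎

### B.2 Lower bounds

The next lemma counts satisfying assignments among $r^2$ candidates using a network of size only slightly larger than $r$.

**Lemma B.5.** *Fix integers $B>k\ge1$ and let $m=\binom Bk$. Let $q$ be a power of two, and let $\psi$ be a $k$-CNF formula on $2B\log_2q$ variables. There is a linear network with $q^B$ inputs, $q^B$ outputs, unit weights, depth at most $mB$ and size $O(q^{B+2k+3})$, whose Jacobian has trace equal to the number of satisfying assignments of $\psi$. It can be built in time $q^{B+2k+3}\operatorname{polylog}(q)$. Constants depend only on $B$ and $k$.*

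*Proof.* Split the variables into $B$ equal groups. Encode an assignment to group $j$ as a pair $(x_j,a_j)\in\{0,\dots,q-1\}^2$. List the $k$-element subsets of $[B]$ as $\mathcal G_1,\dots,\mathcal G_m$. Let $\psi_t$ be the conjunction of the clauses whose variables all lie in groups from $\mathcal G_t$. Every clause occurs in some $\psi_t$. Note that $m\ge2$, and set $\omega_t=1$ for $t<m$ and $\omega_m=-(m-1)$.

**A nondeterministic procedure.** Its state consists of a position $z\in\mathbb Z^B$, a counter $c\in\mathbb Z$, and a list of at most $k$ pairs. On input $x\in\{0,\dots,q-1\}^B$, it starts from $z=x$ and $c=0$ and makes $m$ passes. Pass $t$ begins with an empty list and performs one step for each $j=1,\dots,B$:

1. Choose $a_{t,j}\in\{0,\dots,q-1\}$ and compute $x'=z_j-(t-1)a_{t,j}$. Abort unless $0\le x'<q$.
2. If $j\in\mathcal G_t$, append $(x',a_{t,j})$ to the list.
3. Add $\omega_ta_{t,j}$ to $z_j$, and add $\omega_ta_{t,j}^2$ to $c$.

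At the end of pass $t$, the procedure aborts unless the listed values satisfy $\psi_t$. After the last pass, it aborts unless $c=0$, and otherwise outputs $z$.

**The network.** After a step with $t<m$, we have $z_j=x'+ta_{t,j}\in[0,mq)$. After a step with $t=m$, we have $z_j=x'\in[0,q)$. Throughout, $|c|\le mBq^2$. There are thus $O(q^{B+2+2k})$ states at each of the $mB$ steps, with at most $q$ choices from each.

Create one node for each state at each intermediate time. The first and last layers are indexed by $\{0,\dots,q-1\}^B$. Add a unit wire for each choice that does not abort. Distinct choices lead to distinct nodes, because $\omega_t\ne0$. The size and construction time are as claimed. Entry $(z,x)$ of the Jacobian counts the runs with input $x$ and output $z$.

**The trace.** Write $a_t=(a_{t,1},\dots,a_{t,B})$. A run that outputs its own input has zero total displacement and ends with $c=0$. Hence
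$$\sum_{t<m}a_t=(m-1)a_m,\qquad\sum_{t<m}\|a_t\|_2^2=(m-1)\|a_m\|_2^2 .$$
These two identities give
$$\sum_{t<m}\|a_t-a_m\|_2^2=\sum_{t<m}\|a_t\|_2^2-2\Big\langle\sum_{t<m}a_t,a_m\Big\rangle+(m-1)\|a_m\|_2^2=0 .$$
So all the $a_t$ equal one vector $a$.

Now consider any run with input $x$ and constant choices $a_t=a$. Pass $t$ starts at $z=x+(t-1)a$, so each of its steps computes $x'=x_j$. The run survives exactly when the assignment $(x,a)$ satisfies every $\psi_t$, and it then ends with $z=x$ and $c=0$. Runs that output their input are therefore in bijection with the satisfying assignments. ∎

**Lemma B.6.** *Fix $k\ge1$ and rationals $0<\delta\le\nu\le1/2$, and let $\gamma=\delta\nu/(2+2\nu)$. There are a constant $K$ and a deterministic algorithm that, for all large $n$, maps each $n$-variable $k$-CNF formula $\varphi$ to a $K$-bounded network of size $s$ with an $r\times r$ Jacobian $M$. The algorithm takes time $s\cdot\operatorname{poly}(n)$, and:*

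1. *$r\ge4$ is a power of $4$, and $r=o(s^\nu)$;*
2. *$\operatorname{tr}M$ is the number of satisfying assignments of $\varphi$;*
3. *$s^{1+\nu-\delta}=O(2^{(1-\gamma)n})$.*

*Proof.* Put $\beta=1/\nu\ge2$ and fix an even integer $B\ge(2k+3)/\delta$. Let
$$\ell=\Big\lceil\frac{n}{(\beta+1)B}\Big\rceil,\qquad q=2^\ell,\qquad r=q^B .$$
Then $r$ is a power of $4$, and $2^n\le r^{\beta+1}=O(2^n)$.

Choose $2B\ell$ of the variables, which is possible for large $n$. The remaining variables have $2^n/r^2\le r^{\beta-1}$ assignments. For each of these assignments, apply Lemma B.5 to the restricted formula. Each resulting network has size $O(r^{1+\delta})$.

Identify the input layers of all these networks, and likewise their output layers. The Jacobians add, which proves item 2. Pad with isolated internal nodes so that $s=\Theta(r^{\beta+\delta})$. Then $s^\nu=\Theta(r^{1+\delta\nu})$, which proves item 1. Item 3 follows from
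$$(\beta+\delta)(1+\nu-\delta)\le\beta+1-\beta\delta+\tfrac32\delta\le\beta+1-\tfrac\delta2=(\beta+1)(1-\gamma).$$
∎

Each of Theorems 3.3, 3.5 and 3.7 becomes stronger as $\delta$ decreases. We may therefore take $\delta$ rational and at most $\nu$. The saving $\gamma$ in Lemma B.6 does not depend on $k$.

*Proof of Theorem 3.3.* Suppose that, for every $K$, some $(b,\epsilon)$-estimator for $K$-bounded networks runs in time $O(s^{1+\nu-\delta})$. Fix $k$ and apply Lemma B.6 to a $k$-CNF formula with $n$ variables.

On networks of size $16s$, the parameters of the estimator satisfy
$$b^2\le16s,\qquad\epsilon\le1/64,\qquad b/\epsilon^2\ge s^\nu/2 .$$
Since $r=o(s^\nu)$, we have $r^2\le s$ and $r\le2^{-14}b/\epsilon^2$ for large $n$. Theorem 3.1(a), applied with the estimator for $K'$-bounded networks, returns $M$ with probability at least $63/64$. The formula is satisfiable exactly when $\operatorname{tr}M>0$.

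The total time is $s^{1+\nu-\delta}\operatorname{poly}(n)=O(2^{(1-\gamma/2)n})$. This holds for every $k$, contradicting Assumption 3.2. ∎

*Proof of Corollary 3.4.* Suppose that such an algorithm exists for every bound on the bit length. Take a $K$-bounded network of large size $s$, and write $h_i=\|Je_i\|_2^2$. Add isolated nodes until there are exactly $s$ nodes, and order the nodes topologically. Let $N$ be the strictly lower triangular matrix of wire weights.

Column $i$ of $(I-N)^{-1}$ lists all node values after a unit injection at node $i$. By induction on depth, its entries have absolute value at most $\Gamma=s^{K(K+1)}$. Hence $\|(I-N)^{-1}\|_2\le G:=s\Gamma$.

Let $\Lambda$ be diagonal, with entry $\lambda=sG$ at output nodes and $1$ elsewhere. Set
$$Z=\Lambda(I-N)^{-1},\qquad P=Z^{-\top}=\Lambda^{-1}(I-N)^\top,\qquad\tau=\frac1{s\lambda G}.$$
Let $A$ be $P$ stacked on $\tau I$. It has $\Theta(s)$ nonzero entries of $O(\log s)$ bits each. We have $(P^\top P)^{-1}=Z^\top Z$. Since $\|Z\|_2\le\lambda G$, we also have $\tau^2I\preceq s^{-2}P^\top P$.

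For an input node $i$,
$$\lambda^2h_i\le\|Ze_i\|_2^2\le\lambda^2h_i+G^2 .$$
The leverage score $l_i=\tau^2e_i^\top(P^\top P+\tau^2I)^{-1}e_i$ of the row $\tau e_i^\top$ therefore satisfies
$$\frac{h_i}{1+s^{-2}}\le\frac{l_i}{\tau^2\lambda^2}\le h_i+s^{-2}.$$

Estimate the leverage scores to relative error $s^{-1/4}/2$, divide by $\tau^2\lambda^2$, and replace values below $1/2$ by zero. Each $h_i$ is a nonnegative integer, so this is a $(1,s^{-1/4})$-estimator. It runs in time $s^{3/2-\delta/4+o(1)}$ for every $K$. This contradicts Theorem 3.3 with $\mu=0$ and $\alpha=1/4$. ∎

*Proof of Theorem 3.5.* Apply Lemma B.6 with $\nu=\alpha$. On networks of size $16s$, the estimator has accuracy $\epsilon=(16s)^{-\alpha}$. Since $r=o(s^\alpha)$, we have $r^2\le s$ and $r\le1/(8\epsilon)$ for large $n$. The proof of Theorem 3.3 now applies, with part (b) of Theorem 3.1 in place of part (a). ∎

*Proof of Theorem 3.7.* Suppose that such an algorithm exists for every $K$. Fix $k$ and apply Lemma B.6 to a $k$-CNF formula. Nondeterministically guess an integer $r\times r$ matrix $C$ with entries in $[-\Gamma,\Gamma]$, and build a network for $J=M-C$. For large $n$, this network has size between $s$ and $4s$, has $r\le s^\nu$ parameters, and is $K'$-bounded for a constant $K'$.

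Run the deterministic algorithm on it. Accept if every estimate is zero and $\operatorname{tr}C=0$. An approximation within a finite multiplicative factor is zero exactly when the true value is zero, so all estimates vanish exactly when $C=M$. Some guess is therefore accepted exactly when the formula is unsatisfiable.

The time is $s^{1+\nu-\delta}\operatorname{poly}(n)=O(2^{(1-\gamma/2)n})$ for every $k$, contradicting Assumption 3.6. ∎
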